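# The Optimal Time of Decentralized Asynchronous SGD on Every Directed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for decentralized and asynchronous SGD are usually stated in terms of staleness. They do not say how many seconds training must take on a given network. The known optimal time bounds assume symmetric links or a central server, and their lower bounds restrict what a message may contain.

We determine the optimal time, up to logarithmic factors, for smooth non-convex stochastic optimization on every directed network whose nodes can read a common pool of samples. Each node has its own computation time, and each one-way link has its own latency and bandwidth. The optimal time to reach $\|\nabla f\|^2\le\epsilon$ is $\tilde\Theta(t_*L\Delta/\epsilon)$, where $t_*$ is the growth rate of an explicit recursion of network flows. This form holds once $L\Delta/\epsilon$ exceeds the number of nodes by a polylogarithmic factor, and the recursion itself gives the bounds for shorter runs. The lower bound allows arbitrary query points, compression and network coding, and needs only polylogarithmic dimension. The upper bound is attained by a coded mini-batch SGD that has no fixed server and whose communication windows follow the ruler sequence $1,2,1,4,1,2,1,8,\dots$

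## 1 Introduction

Data-parallel training loses time by waiting for slow workers and by routing all traffic through one server. Decentralized and asynchronous SGD (DASGD) avoids both. Tosi and Theobald [1] analyze a version in which every gradient is eventually applied by every worker. They bound its number of iterations by the *staleness* between local models, which in turn depends on topology, latency and computing power. This leaves the underlying question open: given the network, how fast can any method train?

Tyurin and Richtárik [6] answer it for symmetric latencies and unlimited bandwidth. Tyurin answers it for symmetric bandwidths [8] and for a star with different uplink and downlink speeds [7]. In each case an optimal method picks a fixed group of workers and repeatedly aggregates their gradients at a fixed node.

On a directed network this strategy can be polynomially too slow (Section 5). The model may have to travel through the network. It may pass through nodes that can receive all of it but can forward only a small part. Different branches may also meet their slow links at different stages of training. We show that one recursion accounts for all these effects.

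### 1.1 Contributions

- We define the *relay times* $T_k$ of a network and prove that they determine the optimal training time up to logarithmic factors (Theorem 1). We assume nothing about symmetry, connectivity or depth.
- We give an algorithm that attains the bound and sends only bits. It rests on two new lemmas. The first turns asynchronous progress into a common schedule of windows. The second delivers a sum to many receivers, which cut conditions alone do not guarantee.
- We prove the lower bound for arbitrary messages and query points, a problem left open in [8] even for symmetric networks. It uses a new hard function in which passing on one step of progress costs $\tilde\Omega(d)$ bits.

### 1.2 Limitations

- The algorithm lets several nodes evaluate the same sample, as they can when they share the training set and a random seed. The lower bound also covers private samples, but we do not prove a matching upper bound for that case.
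- Samples are assigned to computations in advance. Choosing them according to observed gradients is outside our model.
- The network is known and does not change, and the data are homogeneous.
- The cost of constructing the codes is not counted, and the logarithmic factors are not optimized.

## 2 Related Works

**Asynchronous and decentralized SGD.** Iteration bounds in terms of delays appear in [2, 3] for a server and in [1, 4] for graphs. The optimal time with free communication was found in [5].

**Optimal time on networks.** The closest works are [6, 7, 8]. For asymmetric latencies, the lower bound of [6] uses one-way distances and its upper bound uses round trips. Either can be polynomially far from the optimum in our model. All three lower bounds concern zero-respecting algorithms, and those of [7, 8] also restrict messages to coordinates selected without looking at the data. Their upper bounds do not need shared samples.

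| Reference | Tight for | Link model | Lower bound covers | Shared samples |
|---|---|---|---|---|
| [6] | symmetric networks | latency | zero-respecting methods | no |
| [7] | stars | bandwidth | zero-respecting, sparsified | no |
| [8] | symmetric networks | bandwidth | zero-respecting, sparsified | no |
| **Theorem 1** | **all directed networks** | **both** | **arbitrary bits and queries** | yes |

**Hard functions.** We take the chain of hidden vectors and the soft projection from Carmon et al. [9], and the Bernoulli hiding of the next vector from Arjevani et al. [10]. Following lucky samples through a network is the approach of [5, 6]. Hard functions in constant dimension are now known for query complexity [11]. Our tree construction is designed to count bits.

**Coding.** We use linear network coding [12, 13, 14], and we replicate samples as in gradient coding [16, 17]. Cut conditions do not suffice for delivering a sum to several receivers [15]. Lemma 7 avoids this obstacle by using logarithmically many windows. Our window lengths resemble the universal restart schedule of Luby, Sinclair and Zuckerman [18].

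## 3 Optimization Objective & Algorithm

### 3.1 Optimization Objective

We consider $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x,\xi)$ on $\mathbb R^d$, starting from $x^0=0$. The goal is a point $\hat x$ with $\|\nabla f(\hat x)\|^2\le\epsilon$.

#### 3.1.1 Notation

Norms are Euclidean. With the constants of the assumptions below, put
$$K=L\Delta/\epsilon,\qquad B=\lceil\sigma^2/\epsilon\rceil+2,\qquad \lambda=\log_2(ndBK),$$
where $n$ is the number of nodes. We assume $K\ge1$.

#### 3.1.2 Assumptions

**Assumption 1 (Bounded variance).** For all $x$, $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2 (Common samples).** There is a pool of independent samples $\xi^1,\xi^2,\ldots\sim\mathcal D$. Any computing node can evaluate $\nabla F(x,\xi^j)$ for any index $j$. The nodes have no other access to $F$ or to the samples.

**Assumption 3 (Lipschitz gradient).** $\nabla f$ is $L$-Lipschitz.

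**Assumption 4 (Initial gap).** $f(0)-\inf f\le\Delta$.

### 3.2 Network Topology & Communication Protocol

A *network* is any directed graph on $n$ nodes. Node $i$ needs $h_i\in(0,\infty]$ seconds per gradient. Nodes with $h_i=\infty$ are switches, and at least one $h_i$ is finite. Link $e$ has bandwidth $b_e>0$ bits per second and latency $\ell_e\ge0$.

The *view* of a node consists of a public random string, the bits it has received and the gradients it has finished. A *protocol* operates as follows, for $r=0,1,2,\dots$

- *Gradient slots.* At time $rh_i$, node $i$ chooses a point $x$ as any function of its view. It obtains $\nabla F(x,\xi^j)$ at time $(r+1)h_i$. The index $j$ of each slot is determined by the public string.
- *Link slots.* At time $r/b_e$, the tail of $e$ chooses a bit as any function of its view. The bit arrives at time $(r+1)/b_e+\ell_e$.
- *Output.* At a fixed deadline, a node determined by the public string outputs a function $\hat x$ of its view.

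All other computation is free. Giving every slot a different index recovers the usual model of private samples. Let $\mathrm{OPT}$ be the infimum of the deadlines at which some protocol achieves $\|\nabla f(\hat x)\|^2\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–4.

### 3.3 Ruler SGD

Time is divided into windows $a=1,2,\dots$. The length of window $a$ is proportional to the largest power of two dividing $a$. Every gradient slot has a *color* $c\in\{1,\dots,12B\}$, and every window has a set $X_a$ of receiving nodes, with $X_0$ containing all nodes. One iteration takes $m=\lfloor\log_2(nd)\rfloor+1$ windows. The colors, sets and codes are constructed in Appendix A.2 and do not depend on $F$.

> **Algorithm 1 (Ruler SGD).** For $k=0,\dots,\lceil24K\rceil-1$, run the following concurrently during windows $km+1,\dots,km+m$.
>
> 1. A first linear code spreads $x^k$ from $X_{km}$ to $X_{km+1},\dots,X_{km+m}$.
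> 2. In window $a$, the nodes of $X_{a-1}$ compute rounded gradients at $x^k$. All slots of color $c$ use the same sample and obtain the same vector $z_c$.
> 3. A second code delivers linear combinations of the coordinates of $\sum_cz_c$ to selected nodes.
> 4. A third code forwards these combinations to $X_{km+m}$. Its nodes decode the sum and take an SGD step with stepsize $1/L$.
>
> Output a uniformly random iterate.

## 4 Convergence Rate Analysis

A *vertex* is a pair $(i,s)$ of a node and a time.

**Definition 1 (Capacity).** For a set $Z$ of vertices, $\operatorname{cap}(Z\to(v,s))$ is the largest number of bits that can be carried to node $v$ by time $s$ by storing and forwarding. Each vertex of $Z$ may originate any number of bits. A bit may enter link $e$ at any time, occupies it for $1/b_e$ seconds, and arrives $\ell_e$ seconds after that. The capacity is infinite if $Z$ contains a vertex $(v,s')$ with $s'\le s$.

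**Definition 2 (Relay times).** Fix an integer $\theta\ge1$ and a real $\beta\ge2$. Given start times $\varphi\in(\mathbb R\cup\{\infty\})^n$, node $i$ finishes gradients at the vertices $(i,\varphi_i+rh_i)$, $r\ge1$. Mark each of them independently with probability $1/\beta$, and let $Z$ be the marked set. Define
$$G_v(\varphi,s)=\mathbb E\min\{\theta,\operatorname{cap}(Z\to(v,s))\},\qquad \Phi(\varphi)_v=\min\{s:G_v(\varphi,s)\ge\theta/6\},$$
with $\min\emptyset=\infty$. Let
$$\tau^0=0,\qquad \tau^{k+1}=\Phi(\tau^k),\qquad T_k(\theta,\beta)=\min_v\tau^k_v .$$
We write $T_k=T_k(d,B)$ and $t_*=\sup_{k\ge1}T_k/k$.

Thus a node reaches level $k+1$ when a random $1/B$ fraction of the gradients computed at level $k$ can jointly send it about $d$ bits.

**Theorem 1.** *There is a universal constant $C$ such that, on every network,*
$$\mathrm{OPT}\le C\lambda^4\,T_{\lceil C\lambda K\rceil},\tag{1}$$
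*and Algorithm 1 attains this bound. If $d\ge C\lambda^2$, then*
$$\mathrm{OPT}\ge\frac{1}{C\lambda}\,T_{\lfloor K/(C\lambda^2)\rfloor}.\tag{2}$$
*Moreover, $(k-n)t_*\le T_k\le kt_*$ for every $k$. Hence, if $d\ge C\lambda^2$ and $K\ge4Cn\lambda^2$, then*
$$\Omega(\lambda^{-3})\cdot\frac{L\Delta}{\epsilon}\,t_*\;\le\;\mathrm{OPT}\;\le\;O(\lambda^{5})\cdot\frac{L\Delta}{\epsilon}\,t_* .\tag{3}$$

The proof is in Appendix A.

### 4.1 Discussion

**Asynchrony.** The iterates of Algorithm 1 are those of mini-batch SGD with rounded gradients, and only one iteration is in progress at any time. On a fixed known network with common samples, stale updates, local steps and adaptive compression therefore gain at most logarithmic factors in the worst case.

**Network topology.** In (3) the network enters only through $t_*$. This number lies between $T_{2n}/(2n)$ and $T_{2n}/n$, so $2n$ steps of the recursion determine it within a factor of two.

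**Tightness.** The bounds (1) and (2) need no relation between $K$ and $n$. The extra condition in (3) accounts for one-way pipelines, which can provide a number of fast steps that cannot be repeated.

## 5 Examples

All workers below have computation time $h$.

**One-way ring.** Take $n=B$ workers, with latency $h$ and $d/b_e\le h$ on each link. By symmetry, $t_*=T_1$. For $h\le s\le nh$, the number of gradients that can reach a given node by time $s$ is $\Theta((s/h)^2)$. Hence $t_*=\Theta(h\sqrt B)$. Every round trip takes at least $Bh$ seconds, so the upper bound of [6] gives only order $hB$ per iteration.

**One-way star.** Let $B$ workers each have one fast link to a common neighbor, with no link back. A leaf can use only its own gradients, and $t_*=\Theta(hB)$. The lower bound of [6] gives at most order $h$ per iteration.

**Pipeline with a slow return.** Take $B$ layers of $B$ workers. Each worker can send $d$ bits to every worker of the next layer in $h$ seconds. The links from the last layer to the first have an additional latency of $Bh$. The recursion pays this latency once every $B$ levels, so $t_*\le3h$, although every round trip takes at least $Bh$. This is why the windows of Algorithm 1 have unequal lengths.

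**Server with asymmetric links.** Let $n$ workers be attached to a switch, with uplinks $b_\uparrow$, downlinks $b_\downarrow$ and no latency. By time $s\ge h$, a worker holds a marked gradient with probability $\Theta(\min\{1,s/(hB)\})$. In a further $s$ seconds it can upload $\lfloor sb_\uparrow\rfloor$ bits. Solving for $s$ gives
$$t_*=\Theta\left(\min\left\{hB,\ h+\frac{hB}{n}+\frac{1+d/n}{b_\uparrow}+\sqrt{\frac{dhB}{nb_\uparrow}}+\frac d{b_\downarrow}\right\}\right).$$
This is the expression found in [7] for random sparsifiers.

## 6 Conclusion

With a common pool of samples, the relay times determine the optimal training time on every directed network up to logarithmic factors. It remains open whether the same time is achievable with private samples, and what replaces it when the network changes over time.

## A Appendix

### A.1 Useful Lemmas & Remarks

#### A.1.1 Relay times

The minimum defining $\Phi$ is attained when the set is nonempty. Indeed, only finitely many gradients finish by any given time, and there are finitely many ways to choose simple paths and link orders for at most $\theta$ bits. Each choice has an earliest completion time.

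The map $\Phi$ is monotone, and for real $s$,
$$\Phi(\varphi+s)=\Phi(\varphi)+s,\qquad \Phi(\min\{\varphi,s\})\ge\min\{\Phi(\varphi),s\}.\tag{4}$$
The second property holds because gradients finished after $s$ do not affect earlier times. Also $\Phi(0)\ge0$, so $\tau^k$ is nondecreasing in $k$. The fastest node working alone gives
$$T_k(\theta,\beta)\le k\lceil\beta\rceil\min_ih_i.\tag{5}$$

**Lemma 1 (Rescaling).** *$T_k(\theta,\beta)$ is nondecreasing in $\theta$ and $\beta$. For every integer $c\ge1$, $T_k(c\theta,c\beta)\le2c\,T_k(\theta,\beta)$.*

*Proof.* The ratio $G_v/\theta$ is nonincreasing in both parameters, which gives the first claim.

Now multiply all times by $2c$. Each gradient becomes a group of $2c$ gradients. At marking rate $1/(c\beta)$, a group contains a mark with probability at least $1-e^{-2/\beta}\ge1/\beta$. Each routed bit can be replaced by $2c$ bits, which arrive no later than its rescaled arrival time. So the operator $\Phi'$ with the new parameters satisfies $\Phi'(2c\varphi)\le2c\,\Phi(\varphi)$. Induction on $k$ finishes the proof. ∎

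The next proof starts from a standard construction for monotone homogeneous maps [20].

**Lemma 2 (Linear growth).** $(k-n)t_*\le T_k\le kt_*$.

*Proof.* The upper bound is the definition of $t_*$. Fix $j\ge1$, let $t=T_j/j$, and put
$$\varphi=\max_{0\le i<j}\big(\min\{\tau^i,T_j\}-it\big).$$
The expression inside the maximum is the zero vector both for $i=0$ and for $i=j$. So monotonicity and (4) give $\Phi(\varphi)\ge\varphi+t$.

Let $\chi(s)$ be the length of $(-\infty,s]\cap\bigcup_v[\varphi_v,\varphi_v+t]$, and set $\psi_v=\chi(\varphi_v)\in[0,nt]$. Fix $v$ and let $s=\varphi_v+t$. Since $\chi$ is nondecreasing and 1-Lipschitz, $\psi\ge\min\{\varphi,s\}-s+\chi(s)$. By (4), $\Phi(\psi)_v\ge\chi(s)=\psi_v+t$.

Since $\tau^0\ge\psi-nt$, we obtain $\tau^k\ge\psi+(k-n)t$. Take the supremum over $j$. ∎

#### A.1.2 Flows and codes

A *route* between two vertices is a sequence of link slots that one item can follow, waiting at nodes as needed. It may be empty. A *supply* $\nu$ assigns a number of units in $\{0,1,\dots,\infty\}$ to each vertex, and $|\nu|$ is its total. A set of vertices is treated as an infinite supply on that set.

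Let $\operatorname{flow}(\nu\to W)$ be the largest number of slot-disjoint routes that end in $W$, with at most $\nu(y)$ starting at each vertex $y$. In all our uses this is a maximum flow in a finite graph. By Menger's theorem, it equals the least number of slots and supply units whose deletion leaves no route. The function $Z\mapsto\min\{\theta,\operatorname{flow}(Z\to y)\}$ is monotone and submodular, as it comes from the rank function of a truncated gammoid [21].

**Lemma 3.**

*(a) Suppose $\operatorname{flow}(\mu+\nu\to y)\ge\theta$, and $\operatorname{flow}(\nu'\to y')\ge\theta$ for every $y'$ in the support of $\nu$. Then $\operatorname{flow}(\mu+\nu'\to y)\ge\theta$.*

*(b) If $\operatorname{flow}(Z\to W)$ is finite, there is a supply $\nu$ on $Z$ with $|\nu|=\operatorname{flow}(Z\to W)$ and $\operatorname{flow}(\nu\to y)=\operatorname{flow}(Z\to y)$ for all $y\in W$.*

*Proof.* (a) Delete fewer than $\theta$ slots and units of $\mu+\nu'$. Some route from $\mu+\nu$ to $y$ survives. If it starts from a unit of $\nu$, its starting vertex is still reachable from $\nu'$.

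(b) Take a maximum family of routes from $Z$ to $W$ and a minimum cut $S$. Each route of the family contains exactly one slot of $S$, and every slot of $S$ is used. Let $\nu$ count the starting vertices of these routes.

Given disjoint routes from $Z$ to $y\in W$, keep each from its last slot in $S$ onwards. Prepend the initial part of the family's route through that slot. The new routes are disjoint, because a slot shared by an initial part and a final part would give a route from $Z$ to $W$ avoiding $S$. ∎

The next lemma is a form of the correlation gap [19].

**Lemma 4.** *Let $g$ be monotone and submodular on a finite set, with $g(\emptyset)=0$. Let $Z_0$ contain each element independently with probability $1/\beta$. If a random set $Z$ contains each element with probability at most $2/\beta$, then $\mathbb Eg(Z)\le3\,\mathbb Eg(Z_0)$.*

*Proof.* Take $Z$ independent of $Z_0$, and let $g_i=g(Z_0\cup\{i\})-g(Z_0\setminus\{i\})$. Monotonicity and submodularity give
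$$g(Z)\le g(Z_0)+\sum_{i\in Z}g_i,\qquad \sum_{i\in Z_0}g_i\le g(Z_0).$$
Since $g_i$ is independent of the event $i\in Z_0$, the second inequality yields $\sum_i\mathbb Eg_i\le\beta\,\mathbb Eg(Z_0)$. Take expectations in the first. ∎

Suppose each slot carries an element of $\mathbb F_q$. An *input* is an element injected at a vertex, and an *output* is an element read at a vertex. In a *linear code*, every slot and every output is a fixed linear combination of what its node has received or injected so far.

**Lemma 5 ([13, 14]).** *Consider fewer than $q$ pairs $(I,O)$. In each pair, the inputs $I$ are matched bijectively to the outputs $O$ by slot-disjoint routes. Then one linear code makes all the transfer matrices from $I$ to $O$ invertible.*

*Proof.* Each coefficient enters a transfer matrix linearly, through a term of rank at most one. So each determinant has degree at most one in each coefficient. It is a nonzero polynomial, since forwarding along the routes gives a permutation matrix. The product of the determinants has degree less than $q$ in each variable, and so does not vanish at every point over $\mathbb F_q$. ∎

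### A.2 Proof of Theorem 1

Lemma 2 shows that (3) follows from (1) and (2).

#### A.2.1 Preliminaries for the upper bound (1)

Group the slots of each link into *packets* of $w$ consecutive bits. In A.2.1 and A.2.2, routes and flows use packets as their slots.

Let $B'\ge2$ be an integer and let $J=2^Q$ with $Q\ge1$. Here $\tau^j$ has parameters $(d,B')$. Put
$$T=T_J(d,B'),\qquad D_r=2^{r+2}QT/J.$$
For $a\ge1$, let $2^{r(a)}$ be the largest power of two dividing $a$. The windows $a=1,\dots,J$ are consecutive, and window $a$ has length $\Lambda D_{r(a)}$, for an integer $\Lambda$ chosen below. Since $\sum_{a\le J/2}2^{r(a)}\le QJ/2$, the first $J/2$ windows take time at most
$$2\Lambda Q^2T.\tag{6}$$

Given a coloring of the gradient slots with $B'$ colors, define the sets $X_a$ recursively:

- $X_0$ contains all nodes.
- $Z_{a,c}$ consists of the end vertices of the slots of color $c$ that lie inside window $a$ and belong to nodes of $X_{a-1}$.
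- A vertex $y$ is *$a$-complete* if $\operatorname{flow}(Z_{a,c}\to y)\ge d$ for every color $c$.
- $X_a$ consists of the nodes that are $a$-complete at the end of window $a$.

**Lemma 6 (Common windows).** *For some $\Lambda=O(Q(w+\log(nJB')))$ and some coloring, $X_a\neq\emptyset$ for all $a\le J/2$.*

*Proof.* We attach a binary counter to the recursion for $\tau^j$. A short step increments the counter, and a long step erases its low digits.

For an integer $a\ge0$, let $P(a)=\{2^r\lfloor a/2^r\rfloor:r\ge0\}$. Then $P(a+1)\subseteq P(a)\cup\{a+1\}$, and $a'\in P(a)$ implies $P(a')\subseteq P(a)$. An *$r$-cell* is an interval $[kD_r,(k+1)D_r)$ with integer $k$.

*Step 1: the counters.* For $j\le J$ and each node $v$ with $\tau^j_v\le T$, we define $a(v,j)\in\{0,\dots,j\}$. Set $a(v,0)=0$.

The *sources* of $(v,j+1)$ are the nodes $i$ with $\tau_i^j<\tau_v^{j+1}$. For a set $Y$ of sources, let $G(Y)$ be $G_v(\tau^j,\tau^{j+1}_v)$ computed with only the gradients of $Y$. This function is subadditive, and it is at least $d/6$ on the set of all sources.

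For a source $i$, let $r_i$ be the least $r$ such that $\tau^j_i$ and $\tau^{j+1}_v$ lie in one $r$-cell. We have $r_i\le Q$ because $D_Q>T$. The *offer* of $i$ is
$$o_i=\begin{cases}a(i,j)+1,&r_i=0,\\ 2^{r_i}\lfloor a(i,j)/2^{r_i}\rfloor,&r_i\ge1.\end{cases}$$

Let $o=\min_io_i$. Every $P(o_i)$ contains one of the numbers $2^r\lceil o/2^r\rceil$ with $0\le r\le Q$. This is clear if $o=0$. Otherwise take the largest $r$ for which $[o,o_i]$ contains a multiple of $2^r$. That multiple is unique, so it equals both $2^r\lceil o/2^r\rceil$ and $2^r\lfloor o_i/2^r\rfloor$.

By subadditivity, there are a number $a^*\ge o$ and a set $Y$ of sources with
$$G(Y)\ge\frac d{6(Q+1)},\qquad a^*\in P(o_i)\ \text{ for all } i\in Y.$$
Set $a(v,j+1)=a^*$.

*Step 2: some counter reaches $J/2$.* Let $\Pi(s)=\sum_{r<Q}2^{r+1}\lfloor s/D_r\rfloor$. We claim that $a(v,j)\ge j-\Pi(\tau_v^j)$.

If $r_i\ge1$, then $o_i\ge a(i,j)+1-2^{r_i}$. In this case the two times lie in different $(r_i-1)$-cells, so $\Pi(\tau_v^{j+1})\ge\Pi(\tau_i^j)+2^{r_i}$. If $r_i=0$, then $o_i=a(i,j)+1$. By induction, every offer is at least $j+1-\Pi(\tau_v^{j+1})$, which proves the claim.

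Since $\Pi(T)\le J/2$, a node with $\tau^J_v=T$ has $a(v,J)\ge J/2$.

*Step 3: the counters certify completeness.* For $a\ge1$, let $\pi_a(s)$ be the start of window $a$ plus $\Lambda\,(s\bmod D_{r(a)})$. We show that, for a suitable coloring,
$$(v,\pi_a(\tau^j_v))\text{ is $a$-complete for every nonzero }a\in P(a(v,j)).\tag{7}$$
In particular, $v\in X_a$ for these $a$.

We use induction on $j$. Fix $(v,j+1)$, its set $Y$, and a nonzero $a\in P(a(v,j+1))$. For $i\in Y$ we have $a\in P(o_i)$. So $2^{r_i}$ divides $a$, and $\tau^j_i$ lies in the same $r(a)$-cell as $\tau^{j+1}_v$. Moreover, either $a\in P(a(i,j))$ or $a=a(i,j)+1$. One of these two alternatives holds throughout a subset $Y'\subseteq Y$ with $G(Y')\ge\gamma d$, where $\gamma=1/(12(Q+1))$.

On this cell, $\pi_a$ stretches time by $\Lambda$. Choose $\Lambda\ge w(2/\gamma+1)$. Then the image of each bit's interval on a link contains $2/\gamma$ whole packets. Thus every bit routed in Definition 1 gives $2/\gamma$ routes in window $a$, and all these routes are disjoint. The image of each gradient computation contains $\Lambda-1$ whole gradient slots, which we call its copies.

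*First alternative.* The vertices $(i,\pi_a(\tau_i^j))$ with $i\in Y'$ are $a$-complete by induction. Since $G(Y')\ge\gamma d$, their flow to $(v,\pi_a(\tau_v^{j+1}))$ is at least $d$. Lemma 3(a) gives (7).

*Second alternative.* Here $Y'\subseteq X_{a-1}$ by induction. Color all slots independently and uniformly, and fix a color $c$. For each $l\le\Lambda-1$, mark a gradient if its $l$-th copy has color $c$. This gives $\Lambda-1$ independent markings at rate $1/B'$. Each has capacity at least $\gamma d/2$ with probability at least $\gamma/2$, and one such marking gives the required flow of $d$ from $Z_{a,c}$. The probability that all of them fail is at most $e^{-\gamma(\Lambda-1)/2}$.

The counters and the sets $Y'$ do not depend on the coloring, and there are at most $nJ(Q+1)B'$ tuples $(v,j,a,c)$. So for $\Lambda$ of the stated order, some coloring avoids every failure. This proves (7).

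By Step 2, $X_a\ne\emptyset$ for some $a\ge J/2$. Finally, $X_a\ne\emptyset$ implies $X_{a-1}\ne\emptyset$. ∎

Now consider $m=\lfloor\log_2(nd)\rfloor+1$ consecutive windows, renumbered $1,\dots,m$. Let $Y_a$ be the set of vertices of the nodes of $X_a$ at the end of window $a$, for $0\le a\le m$. The next lemma chooses where the sum is formed.

**Lemma 7 (Placing the sum).** *There is a finite supply $\mu$ on $Y_1\cup\dots\cup Y_m$ with the following properties.*

*(i) For each color $c$, there are routes from $\bigcup_aZ_{a,c}$ that use every packet at most twice, with exactly $\mu(y)$ of them ending at each $y$.*

*(ii) $\operatorname{flow}(\mu\to y)\ge d$ for every $y\in Y_m$.*

*Proof.* Let $\nu_m$ put $d$ units on each vertex of $Y_m$. For $a=m,\dots,1$, we construct $\mu_a$ on $Y_a$ and $\nu_{a-1}$ on $Y_{a-1}$ so that $|\nu_{a-1}|\le|\nu_a|/2$ and
$$\operatorname{flow}(\mu_m+\dots+\mu_a+\nu_{a-1}\to y)\ge d\quad\text{for all }y\in Y_m.\tag{8}$$

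Start with the support of $\nu_a$. While it has a subset $W$ with $\operatorname{flow}(Z_{a,c}\to W)<\nu_a(W)/2$ for some color $c$, remove $W$. By Lemma 3(b), there is a supply on $Z_{a,c}$ of total less than $\nu_a(W)/2$ whose flow to each vertex of $W$ is at least $d$. Move these units back in time to $Y_{a-1}$, which cannot reduce any flow, and add them to $\nu_{a-1}$.

When no such $W$ remains, let $\mu_a$ be the restriction of $\nu_a$ to the remaining vertices. The removed sets are disjoint, so $|\nu_{a-1}|\le|\nu_a|/2$. Lemma 3(a) gives (8).

At termination, $\mu_a(W)\le2\operatorname{flow}(Z_{a,c}\to W)$ for all $W$ and $c$. By the max-flow min-cut theorem, each color can deliver $\mu_a$ while using every packet of window $a$ at most twice. The windows are disjoint, so $\mu=\sum_a\mu_a$ satisfies (i).

Finally, $|\nu_0|\le2^{-m}nd<1$. So $\nu_0=0$, and (8) gives (ii). ∎

#### A.2.2 Proof of the upper bound (1)

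Let $B'=12B$, $K'=\lceil24K\rceil$ and $\delta=\sqrt{\epsilon/d}$. Let $q$ be the least prime larger than $nm+12B'K'\sqrt d$. Each packet carries four elements of $\mathbb F_q$, called *channels*, so $w=4\lceil\log_2q\rceil=O(\lambda)$. Let $J$ be the least power of two with $J\ge2mK'$, and apply Lemma 6.

*The iterates.* Give each pair $(k,c)$ its own sample $\xi^{k,c}$ and an independent public uniform vector $U^{k,c}\in[0,1)^d$. Define
$$z^k_c=\big\lfloor\nabla F(x^k,\xi^{k,c})/\delta+U^{k,c}\big\rfloor,\qquad g^k=\frac{\delta}{B'}\sum_cz^k_c,\qquad x^{k+1}=x^k-\frac{g^k}L.$$
Given $x^k$, the vector $g^k$ is unbiased, with variance at most $(\sigma^2+\epsilon/4)/B'\le\epsilon/12$. By smoothness,
$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\frac{\mathbb E\|\nabla f(x^k)\|^2}{2L}+\frac{\epsilon}{24L}.$$
Summing gives
$$\frac1{K'}\sum_{k<K'}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2L\Delta}{K'}+\frac\epsilon{12}\le\frac\epsilon6.$$
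So a uniformly random iterate has squared gradient norm above $\epsilon$ with probability at most $1/6$.

The point $x^k$ is determined by the integer vector $S^k=\sum_{j<k}\sum_cz^j_c$. The bounds above give $\mathbb E\sum_{k<K'}\|g^k\|\le K'\sqrt\epsilon$, and hence $\mathbb E\max_k\|S^k\|\le B'K'\sqrt d$. With probability at least $5/6$, all coordinates of all $S^k$ lie in $(-q/2,q/2)$. It therefore suffices to compute $S^k$ modulo $q$.

*One iteration.* Suppose the nodes of $X_{km}$ know $S^k$. Use the notation of Lemma 7 for the next $m$ windows.

On channel 1, imagine an auxiliary node that holds $S^k$ and has $d$ auxiliary slots to each vertex of $Y_0$. These vertices can simulate it. By Lemma 3(a), its flow to every vertex of $Y_1,\dots,Y_m$ is at least $d$. There are at most $nm<q$ such vertices, so Lemma 5 gives a code that lets all of them decode $S^k$. Consequently, $z^k_c$ is available at every vertex of every $Z_{a,c}$.

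On channel 2, imagine an auxiliary node that holds $z=\sum_cz^k_c$ and has $\mu(y)$ auxiliary slots to each $y$. By Lemmas 7(ii) and 5, some code lets every vertex of $Y_m$ decode $z$. In this code the auxiliary slots carry $Az$, for a fixed matrix $A$ with $|\mu|$ rows. It remains to deliver the entries of $Az$ to the heads of these slots.

Channels 3 and 4 do this. Place $\mu(y)$ outputs at each $y$. For each color $c$, place one input at the start of each route of Lemma 7(i). Since $B'<q$, Lemma 5 gives one code in which the transfer matrix $M_c$ of every color is invertible. All input vertices of color $c$ know $z^k_c$, so together they can inject $M_c^{-1}Az^k_c$. By linearity, the outputs are
$$\sum_cM_cM_c^{-1}Az^k_c=Az.$$
Thus the nodes of $X_{km+m}$ obtain $S^{k+1}=S^k+z$.

*Conclusion.* A node of the nonempty set $X_{km}$ outputs $x^k$, for a public uniform $k<K'$. The success probability is at least $2/3$. By (6) and Lemma 1, the time is at most $48\Lambda Q^2T_J$. Here $J=O(\lambda K)$, $Q=O(\lambda)$ and $\Lambda=O(\lambda^2)$. This proves (1). ∎

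#### A.2.3 Preliminaries for the lower bound (2)

In the chain of [9], a query can activate a hidden vector while having very small correlation with it, so a short message may be enough to pass on progress. We build a chain in which activation needs constant correlation.

*Registers and keys.* Fix integers $H,d'\ge1$. A point $x\in\mathbb R^{2Hd'}$ consists of two *registers* in $\mathbb R^{d'}$ for each height $r=1,\dots,H$. Let $R_r=2^{r/2}$. For a register $y$ of height $r$, put
$$\rho(y)=y\big/\sqrt{R_r^2+\|y\|^2}.$$

Take a complete binary tree of height $H$. Each internal tree node $\alpha$ of height $r$ has children $\alpha0,\alpha1$ and two unit vectors in $\mathbb R^{d'}$, its *middle key* and its *exit key*. They are assigned to the first and the second register of height $r$, respectively. The *score* of a key $u$ with register $y$ is $\langle u,\rho(y)\rangle\in(-1,1)$. The key is *hot* at $x$ if its score exceeds $1/8$, and *cold* otherwise.

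Order the keys of a subtree recursively: left subtree, middle key, right subtree, exit key. This lists all keys as $u_1,\dots,u_M$, where $M=2^{H+1}-2$. Write $z_k$ for the score of $u_k$.

*The function.* Fix two nondecreasing $C^2$ functions $\psi,\Gamma:\mathbb R\to[0,1]$ such that:

- $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$;
- $\Gamma=0$ on $(-\infty,1/8]$ and $\Gamma'\ge1$ on $[1/4,1/2]$.

Let $N_0=0$ and $N_r=2N_{r-1}+5R_r$, so that $N_r\le13\cdot2^r$. At a leaf, set $f_\alpha=0$ and $E_\alpha=1$. At a tree node of height $r$ with middle score $z$ and exit score $z'$, set
$$\begin{aligned}
U_0&=f_{\alpha0}-R_rE_{\alpha0}(1+z),\\
U_1&=f_{\alpha1}-R_rE_{\alpha1}(1+z')-N_{r-1}-2R_r,\\
f_\alpha&=(1-\psi(z))\,U_0+\psi(z)\,U_1-R_r\Gamma(z),\qquad E_\alpha=\psi(z').
\end{aligned}$$
Finally, let $f=f_{\rm root}+\sum_y\sqrt{R_r^2+\|y\|^2}$, where the sum runs over all registers and $r$ is the height of $y$.

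*The samples.* Expand the recursion and separate the terms that come from the $z$ in $1+z$ and the $z'$ in $1+z'$. This writes
$$f=f^\flat-\sum_kc_kz_k.$$
To describe $c_k$, let $\omega_\alpha$ be the product of the weights $\psi$ or $1-\psi$ along the path from the root to $\alpha$. Then $c_k=R_r\omega_\alpha(1-\psi(z))E_{\alpha0}$ for the middle key of $\alpha$, and $c_k=R_r\omega_\alpha\psi(z)E_{\alpha1}$ for its exit key. The functions $f^\flat$ and $c_k$ depend on the keys only through $\psi$ and $\Gamma$ of their scores.

For $\xi\in\{0,1\}^M$ with independent Bernoulli$(p)$ coordinates, define
$$F(x,\xi)=f^\flat(x)-\sum_k\frac{\xi_k}{p}\,c_k(x)z_k(x).$$

**Lemma 8 (Hard function).** *There is a universal $c_0\ge1$ such that, for every choice of keys:*

*(i) $f(0)-\inf f\le13\cdot2^H$, and $\nabla f$ is $c_0H$-Lipschitz.*

*(ii) $\nabla F$ is unbiased, with variance at most $c_0H(1-p)/p$.*

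*(iii) If $u_M$ is cold at $x$, then $\|\nabla f(x)\|\ge1/10$.*

*(iv) Let $I$ be a set of indices of keys that are cold at $x$. Suppose that each $k\in I$ has $\xi_k=0$, or has $k\ge2$ and $u_{k-1}$ cold. Then $\nabla F(x,\xi)$ is unchanged when the keys in $I$ are replaced by zero.*

*Proof.* (i) By induction, $-N_r\le f_\alpha\le0$ and $U_1\le-N_{r-1}-2R_r\le U_0$. The sum over registers is smallest at $0$. This gives the bound on the gap.

A score of height $r$ has gradient $O(1/R_r)$ and Hessian $O(1/R_r^2)$, and so do $\psi$ and $\Gamma$ of it. Also $|U_1-U_0|=O(R_r^2)$. Let $g_r$ and $l_r$ be the suprema of the norms of the gradient and Hessian of $f_\alpha$ at height $r$. The children enter $f_\alpha$ through a convex combination, so the product rule gives
$$g_r\le g_{r-1}+O(R_r),\qquad l_r\le l_{r-1}+O(1+g_{r-1}/R_r).$$
Hence $g_r=O(R_r)$ and $l_H=O(H)$. The sum over registers has Hessian of norm at most $1$.

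(ii) Unbiasedness is immediate, and the variance equals $\frac{1-p}p\sum_k\|\nabla(c_kz_k)\|^2$. At each height, the weights $\omega_\alpha$ are nonnegative and sum to one. The sum $s_r$ of $\|\nabla\omega_\alpha\|$ over height $r$ satisfies $s_H=0$ and $s_r\le s_{r+1}+O(1/R_{r+1})$. So $s_r=O(1/R_r)$. It follows that $\sum_k\|\nabla(c_kz_k)\|=O(1)$ over the keys of any one register. There are $2H$ registers.

(iii) We prove the following claim by induction on the height.

*If $E_\alpha(x)<1$ and $\eta\ge0$, then some key in the subtree of $\alpha$, of height $r$ and score $z_k\le1/2$, has this property: the gradient of $f_\alpha-\eta E_\alpha$ in its register is $-\mu R_r\nabla z_k$ with $\mu\ge1$.*

The claim is vacuous at leaves. At an internal tree node,
$$\partial_zf_\alpha=\psi'(z)(U_1-U_0)-(1-\psi(z))R_rE_{\alpha0}-R_r\Gamma'(z),$$
and all three terms are nonpositive. There are four cases.

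- If $1/4<z<1/2$, or if $z\le1/4$ and $E_{\alpha0}=1$, then $\partial_zf_\alpha\le-R_r$. Take the middle key.
- If $z\le1/4$ and $E_{\alpha0}<1$, the gradient in the lower registers is that of $f_{\alpha0}-\eta'E_{\alpha0}$ with $\eta'=R_r(1+z)\ge0$. Use induction.
- If $z\ge1/2$ and $E_{\alpha1}<1$, use induction on $\alpha1$ in the same way.
- If $z\ge1/2$ and $E_{\alpha1}=1$, the derivative in $z'$ is $-R_r-\eta\psi'(z')\le-R_r$. Also $z'<1/2$, since $E_\alpha<1$. Take the exit key.

If $u_M$ is cold, then $E_{\rm root}=0$ and the claim applies with $\eta=0$. Let $u$ be the resulting key, with score $z\le1/2$. The gradient of $f$ in its register is
$$(1+\kappa z)\rho-\kappa u,\qquad \kappa=\mu\sqrt{1-\|\rho\|^2}.$$
Suppose its norm is below $1/10$. Its component along $u$ is $z-\kappa(1-z^2)$, so $z>-1/10$ and $\kappa<4/5$. Its orthogonal component is $(1+\kappa z)(\rho-zu)$, so $\|\rho-zu\|<1/9$. Then $\|\rho\|^2<1/4+1/81$, which forces $\kappa>0.85$. This is a contradiction.

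(iv) The functions $\psi,\Gamma$ and their derivatives vanish at cold scores and at $0$. So the replacement preserves the values and gradients at $x$ of $f^\flat$ and of all $c_k$. It remains to check that the terms with $k\in I$ contribute nothing. This is clear if $\xi_k=0$. Otherwise it suffices that $c_k$ contains the factor $\psi(z_{k-1})$:

- At height at least two, this factor is $E_{\alpha0}$ or $E_{\alpha1}$.
- For an exit key of height one, it is $\psi(z)$.
- For a middle key of height one, it occurs in $\omega_\alpha$, at the last right turn on the path to $\alpha$. ∎

*Who can know a key.* Draw the keys independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$, and let $\theta=\lfloor d'/256\rfloor$, which we assume is at least $1$. Fix a protocol. From now on, flows use single-bit slots. Let $A_0$ contain all vertices with nonnegative time. For $k\ge1$:

- $Z_k$ is the set of end vertices of the gradient slots that start in $A_{k-1}$ and whose sample has $\xi_k=1$;
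- $A_k=\{y:\operatorname{flow}(Z_k\to y)\ge\theta\}$.

These sets depend on the samples and the public string, but not on the keys. Each $A_k$ is closed under waiting at a node. So $Z_k\subseteq A_{k-1}$, and Lemma 3(a) gives $A_k\subseteq A_{k-1}$.

**Lemma 9 (Keys need bandwidth).** *Suppose at most $N$ points are queried or output by the deadline. Except with probability $NMe^{-d'/256}$, the following holds for all $k$: the key $u_k$ is cold at every point chosen at a vertex outside $A_k$.*

*Proof.* Call $k$ *allowed* in a gradient slot if the slot starts in $A_k$ or ends in $Z_k$. Consider a modified run, in which every gradient is computed with the keys that are not allowed replaced by zero. If the conclusion holds in the modified run, then Lemma 8(iv) and induction over time show that the two runs coincide. So it suffices to analyze the modified run.

Fix $k$. Condition on the public string, the samples and all keys other than $u_k$. Let $y\notin A_k$. There is a set $S$ of fewer than $\theta$ slots that separates $Z_k$ from $y$. Let $W$ be the set of vertices that can reach $y$ without using $S$.

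No vertex of $W$ lies in $Z_k$. No vertex of $W$ lies in $A_k$ either, since it would still be reachable from $Z_k$ after deleting $S$. A gradient slot that ends in $W$ also starts in $W$, so $k$ is not allowed in it. Every bit received in $W$ is either sent from $W$ or belongs to $S$.

By induction over time, the view at $y$ is a function of the bits in $S$ that does not involve $u_k$. The point chosen at $y$ therefore lies in a list of at most $2^\theta$ points that is independent of $u_k$. By Hoeffding's inequality, $u_k$ is hot at a fixed point with probability at most $e^{-d'/128}$. Since $2^\theta e^{-d'/128}\le e^{-d'/256}$, a union bound finishes the proof. ∎

**Lemma 10 (Speed of the keys).** *Let $\beta=\max\{2,1/p\}$, and let $\tau^j$ have parameters $(\theta,\beta)$. Let $m_0,j_0$ be integers with $m_0j_0\le M$. Except with probability $nj_02^{-m_0}$, every $(v,s)\in A_{m_0j_0}$ has $s\ge\tau_v^{j_0}$.*

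*Proof.* Fix the public string. Let $\mathcal E_j$ be the event that every $(v,s)\in A_{m_0j}$ has $s\ge\tau^j_v$. The event $\mathcal E_0$ always holds. Condition on the first $m_0j$ coordinates of all samples, and suppose $\mathcal E_j$ holds.

Call a gradient slot of node $i$ *eligible* if it starts at or after $\tau_i^j$. For $m_0j<k\le m_0(j+1)$, let $Z_k'$ consist of the ends of the eligible slots whose sample has $\xi_k=1$. These $m_0$ sets are independent of each other. Since the sets $A_k$ are nested, $Z_k\subseteq Z'_k$.

Fix $y=(v,s)$ with $s<\tau^{j+1}_v$, and let $g(Z)=\min\{\theta,\operatorname{flow}(Z\to y)\}$. The $r$-th eligible slot of node $i$ ends no earlier than $\tau_i^j+rh_i$. So under independent marking at rate $1/\beta$, the mean of $g$ is at most $G_v(\tau^j,s)<\theta/6$.

Within $Z_k'$ the marks may be correlated, because slots may share samples. Each mark has probability $p\le2/\beta$, so Lemma 4 gives $\mathbb Eg(Z_k')<\theta/2$. Hence $\operatorname{flow}(Z'_k\to y)\ge\theta$ with probability at most $1/2$.

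By nesting, $y\in A_{m_0(j+1)}$ requires this for all $m_0$ values of $k$. That has probability at most $2^{-m_0}$. These events increase with $s$, so the same bound holds for their union over $s<\tau^{j+1}_v$. Sum over $v$ and over $j<j_0$. ∎

#### A.2.4 Proof of the lower bound (2)

*Parameters.* Let $H\ge1$ be the largest integer with $1573\,c_0H2^H\le K$. If there is none, the index in (2) is zero for large $C$, and there is nothing to prove. Then $H\le\lambda$, $M\le K$ and $M=\Omega(K/\lambda)$. Let $d'=\lfloor d/(2H)\rfloor$ and ignore the unused coordinates. Set
$$\frac1p=1+\frac{\sigma^2}{121c_0H\epsilon},\qquad \zeta=\frac{11c_0H\sqrt\epsilon}L,\qquad \tilde F(x,\xi)=\frac{L\zeta^2}{c_0H}F(x/\zeta,\xi).$$

This scaling multiplies gradients by $11\sqrt\epsilon$. By Lemma 8, $\tilde f=\mathbb E\tilde F$ is $L$-smooth, its gap is at most $1573\,c_0H2^H\epsilon/L\le\Delta$, and the variance is at most $\sigma^2$. Moreover, $\|\nabla\tilde f(x)\|^2>\epsilon$ whenever $u_M$ is cold at $x/\zeta$.

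Let $m_0=\lceil\log_2(10nM)\rceil$ and $j_0=\lfloor M/m_0\rfloor$. For large $C$ we have $j_0\ge\lfloor K/(C\lambda^2)\rfloor$.

*Failure of fast protocols.* Consider a protocol whose deadline is smaller than $T_{j_0}(\theta,\beta)$. By (5) and $\beta\le B$, it queries or outputs at most $N=n(MB+1)+1$ points. If $d\ge C\lambda^2$ with $C$ large, then $\theta\ge1$ and the exceptional probability in Lemma 9 is at most $1/10$.

By Lemma 10, with probability at least $9/10$ the output vertex lies outside $A_{m_0j_0}$, and hence outside $A_M$. So with probability at least $4/5$, the key $u_M$ is cold at the output and the protocol fails. By averaging, the same holds for some fixed choice of keys. Therefore
$$\mathrm{OPT}\ge T_{j_0}(\theta,\beta).$$

Finally, $d=O(\lambda\theta)$ and $B=O(\lambda\beta)$. Lemma 1 gives $T_{j_0}\le O(\lambda)\,T_{j_0}(\theta,\beta)$, which proves (2). ∎
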